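\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathbb A}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Data-driven robust Markov decision processes on Borel spaces: the critical radius for performance guarantees without coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

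\begin{abstract}
We study robust Markov decision processes whose ambiguity set is a ball around the empirical distribution of $N$ observed disturbances. Ramani's finite-sample guarantees for this model require the ball to contain the true distribution. For Wasserstein balls in $\mathbb R^m$ this limits the rate to $N^{-1/m}$, and for divergence balls it is impossible when the distribution has no atoms. We replace coverage by two deterministic axioms, which all seven distances in his framework satisfy. For every Borel model with bounded costs, $K$ actions and discount factor $\alpha$, the robust value then bounds the out-of-sample cost up to an explicit term of order $\log N/N$, and the robust policy is optimal up to order $\sqrt{\log N/N}$. For divergence balls, neither statement needs any continuity or dimension assumption. We also determine the required radius, including its leading constant. Let $K\ge2$ and $h=\max\{1,\log K/\log(1/\alpha)\}$. At $\chi^2$ radius $\theta\log N/N$, and at the corresponding radius for each of the other distances, the worst-case excess of the out-of-sample cost over the robust value is $N^{-\min\{1,(1+\theta/h)/2\}+o(1)}$. Thus the critical radius is $h\log N/N$.
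\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) in which action $a_t\in\A$ moves the state from $x_t\in\X$ to $x_{t+1}=F(x_t,a_t,z_t)$ at cost $c(x_t,a_t,z_t)\in[0,1]$. The disturbances $z_t\in\W$ are independent with common law $\mu$. For a discount factor $\alpha\in(0,1)$, write
\[
J(\pi,x)=\E^\pi\Big[\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,z_t)\,\Big|\,x_1=x\Big],\qquad J^*(x)=\inf_\pi J(\pi,x).
\]
The maps $F$ and $c$ are known, but $\mu$ is seen only through an iid sample $S=(w_1,\dots,w_N)$ with empirical distribution $\hat\mu_S$. Given a distance $d$ and a radius $\epsilon$, the data-driven robust MDP (RMDP) lets an adversary choose the law of each disturbance from
\[
\cP_S=\{\nu: d(\nu,\hat\mu_S)\le\epsilon\}.
\]
Solving it produces a robust value function $\tilde J_S$ and a robust policy $\hat\pi_S$. One wants $\tilde J_S$ to be a reliable upper bound on the out-of-sample cost $J(\hat\pi_S,\cdot)$, and one wants both to be close to $J^*$.

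Ramani \cite{ramani} proved such guarantees for an axiomatically defined family of distances. The family includes four divergences: total variation (TV), Hellinger, Kullback--Leibler (KL) and $\chi^2$. It also includes three metrics: Wasserstein, bounded Lipschitz and Prokhorov. His main finite-sample result \cite[Theorem 6]{ramani} concerns Lipschitz models and gives
\begin{equation}\label{eq:ramani}
J(\hat\pi_S,x)-J^*(x)\le\tilde J_S(x)-J^*(x)\le2\psi(\epsilon)\Delta\quad\text{for all $x$, on the event }\{\mu\in\cP_S\}.
\end{equation}
Here $\psi$ depends on the distance and $\Delta$ on the model. We call the event in \eqref{eq:ramani} \emph{coverage}. For the Wasserstein distance on $\mathbb R^m$, $m\ge3$, coverage generally requires $\epsilon\gtrsim N^{-1/m}$, so accuracy $\delta$ costs on the order of $\delta^{-m}$ samples. If $\mu$ has no atoms, then $\mu$ and $\hat\mu_S$ are mutually singular, and for the four divergences coverage fails at every nontrivial radius.

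\subsection{Contributions of this paper}

We show that coverage can be dispensed with, and we find out how small the ball may then be. Let $K$ be the number of actions, and put
\[
H=\frac1{1-\alpha},\qquad h=\max\Big\{1,\frac{\log K}{\log(1/\alpha)}\Big\},\qquad \cD_S(x)=J(\hat\pi_S,x)-\tilde J_S(x).
\]
We call $\cD_S(x)$ the \emph{overshoot}. To treat all distances together, we measure a ball by a \emph{width} $r$, which corresponds to the radius $\epsilon=r^2$ for $\chi^2$ and $\epsilon=r/2$ for TV (Table \ref{tab}).

{\bf 1. A performance guarantee without coverage.} If $Nr^2=h\log N+2\log(K/\gamma)$, then with probability $1-\gamma$ the overshoot is at most an explicit number $\zeta_N=O(\log N/N)$ (Theorem \ref{thm:cert}). This holds for all seven distances, arbitrary Borel spaces $\X$ and $\W$, and merely measurable $F$ and $c$. For the Wasserstein distance, the radius involves the diameter of $\W$ or a second moment.

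{\bf 2. A dimension-free convergence rate.} At the same width, $\tilde J_S(x)+\zeta_N$ exceeds $J^*(x)$ by $O(\sqrt{\log N/N})$ (Theorem \ref{thm:rate}). The sample complexity falls from $\delta^{-m}$ to $\delta^{-2}$, up to a logarithm. The Lipschitz hypotheses of \cite{ramani} are used only for the three metrics.

{\bf 3. The critical radius.} If $K\ge2$ and $Nr^2/\log N\to\theta$, the worst-case overshoot is
\[
N^{-\min\{1,\;(1+\theta/h)/2\}+o(1)}
\]
for each of the seven distances (Theorem \ref{thm:critical}). Hence the constant $h$ in the first result cannot be lowered. Moreover, an overshoot of order $1/N$ persists even at a small constant radius.

These statements depart from \eqref{eq:ramani} in three ways. They carry the additive term $\zeta_N$, they depend on the size of the action set, and they concern a given initial state. Theorem \ref{thm:critical} and Remark \ref{rem:uniform} show that none of these features can simply be dropped. The term $\zeta_N$ does disappear under a condition that can be checked from the data (Theorem \ref{thm:cert}(b)). For Lipschitz models, Theorem \ref{thm:compact} allows compact action sets and is uniform over totally bounded sets of initial states.

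\subsection{Literature review}

The closest work is \cite{ramani}, whose model and axiomatic viewpoint we adopt. The coverage argument for Wasserstein robust control appears earlier in Yang \cite{yang}. For single-stage problems it is well understood that coverage is unnecessary. See Lam \cite{lam} and Duchi and Namkoong \cite{dn} for divergences, and Gao \cite{gao} for Wasserstein balls with a remainder of order $1/N$. Our Lemma \ref{lem:bonus} is a form of the variance expansion in \cite{dn}. Those results concern a fixed class of losses, whereas the Bellman equation integrates a function that is itself computed from the sample. For finite MDPs, Petrik and Russel \cite{pr} construct Bayesian ambiguity sets that are not confidence regions.

Parametric rates are known for several related problems. Zhou, Song and Y\"uksel \cite{zsy} obtain them for the empirical MDP under Lipschitz-type regularity. Wang et al.\ \cite{wang} obtain them for estimating a robust value with a fixed radius. Chen, Isik and Milz \cite{cim} prove limit theorems for empirical dynamic programming under a stochastic equicontinuity condition. On finite state spaces, Pla et al.\ \cite{pla} achieve sample complexity $\tilde O(H^3\delta^{-2})$ by variance-reduced value iteration; our bound for arbitrary state spaces has an additional factor $h$. To our knowledge, none of these works determines the radius at which the robust value bounds the cost of the robust policy.

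Our upper bounds use the theory of uniformly stable algorithms developed by Feldman and Vondr\'ak \cite{fv} and by Bousquet, Klochkov and Zhivotovskiy \cite{bkz}, with the centering device of Klochkov and Zhivotovskiy \cite{kz}. The idea of fixing the future disturbances and enumerating action sequences goes back to Kearns, Mansour and Ng \cite{kmn} and Ng and Jordan \cite{nj}.

\subsection{Notation and preliminaries}

We write $\nu f=\int f\,d\nu$, $\spn(f)=\sup f-\inf f$ and $y_+=\max\{y,0\}$. We shorten $\hat\mu_S$ to $\hat\mu$, and $\hat\sigma(f)$ is the standard deviation of $f$ under $\hat\mu$. The number of coordinates in which two samples differ is $k(S,S')$. A Borel space is a Borel subset of a complete separable metric space, and all ground metrics are denoted by $\rho$. ``Measurable'' means universally measurable. As in \cite{ramani}, $\norm f_{BL}=\norm f_L+\norm f_\infty$, the bounded Lipschitz metric is $\beta(\nu,\nu')=\sup\{|\nu f-\nu'f|:\norm f_{BL}\le1\}$, and the Hellinger distance is $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Logarithms are natural, and $N\ge3$ throughout.

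\section{The robust Markov decision model}\label{sec:model}

The following assumption is in force everywhere except in Section \ref{sec:compact}, where $\A$ may be infinite.

\begin{assum}\label{as:model}
The spaces $\X$ and $\W$ are Borel spaces, and $\A$ has $K$ elements. The maps $F$ and $c$ are Borel, and $0\le c\le1$. The distance $d$ is jointly Borel, and $d(\nu,\nu)=0$.
\end{assum}

The seven distances are weakly lower semicontinuous, hence Borel. State-dependent action sets are covered by letting each inadmissible action copy an admissible one.

For bounded measurable $f$, let $\cE_Sf=\sup_{\nu\in\cP_S}\nu f$. This functional is monotone and sublinear, commutes with the addition of constants, and is nonexpansive in the supremum norm. The robust Bellman operator
\[
(\tilde\Phi_Sv)(x)=\min_{a\in\A}\cE_S\big[c(x,a,\cdot)+\alpha v(F(x,a,\cdot))\big]
\]
is therefore an $\alpha$-contraction. Its iterates from $0$ are upper semianalytic in $(S,x)$ by \cite[Lemma 7.30, Propositions 7.47 and 7.48]{bs}. So is their limit $\tilde J_S(x)\in[0,H]$, which is thus jointly measurable. Define
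\begin{equation}\label{eq:f}
f_{S,x,a}(z)=c(x,a,z)+\alpha\tilde J_S(F(x,a,z))\in[0,H].
\end{equation}
The robust policy $\hat\pi_S(x)$ minimizes $\cE_Sf_{S,x,a}$ over $a$, with ties broken by any measurable rule. Under the hypotheses of \cite[Theorem 1]{ramani}, these are the value and an optimal policy of the game against the adversary.

\section{Data-driven performance guarantees}\label{sec:guarantees}

The proofs for this section are in Appendix \ref{app:guarantees}.

\subsection{Probabilistic guarantee on the performance of the robust policy}

We replace coverage by two axioms, neither of which involves $\mu$. The first asks the ball to contain the small reweightings of the sample.

\begin{assum}[Width $r\ge0$]\label{as:width}
For every $S$, the measure $(1+g)\hat\mu$ belongs to $\cP_S$ whenever $\hat\mu g=0$, $\norm g_\infty<1$ and $(\hat\mu g^2)^{1/2}\le r(1-\norm g_\infty)$.
\end{assum}

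The second limits the influence of a small group of observations.

\begin{assum}[Stability with defect $\tau\ge0$]\label{as:stable}
For all samples $S,S'$ and all bounded measurable $f$,
\[
|\cE_Sf-\cE_{S'}f|\le\big(2k(S,S')/N+\tau\big)\spn(f).
\]
\end{assum}

Section \ref{sec:distances} verifies both axioms with the values in Table \ref{tab}. In every case $\tau\le2r^2$.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccc}
& TV & Hellinger & KL & $\chi^2$ & Wasserstein & Bounded Lipschitz & Prokhorov\\\hline
$\epsilon$ & $r/2$ & $r^2/4$ & $r^2/2$ & $r^2$ & $Dr/2$ & $r$ & $r/2$\\
$\tau$ & $0$ & $2\epsilon$ & $2\epsilon$ & $2\epsilon$ & $0$ & $0$ & $0$
\end{tabular}
\caption{Radius and defect for width $r$. Here $D$ bounds the diameter of $\W$; see Remark \ref{rem:unbounded} for unbounded $\W$.}\label{tab}
\end{table}

For $\gamma\in(0,1)$, put $\Lambda=h+\log(K/\gamma)$ and
\[
r_N=\sqrt{\frac{h\log N+2\log(K/\gamma)}N},\qquad \zeta_N=3000\,\frac{H^3\Lambda\log N}N+2H^3\tau.
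\]

\begin{thm}\label{thm:cert}
Let Assumptions \ref{as:model}--\ref{as:stable} hold, and fix $x\in\X$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, both of the following hold.
\begin{enumerate}[(a)]
\item The out-of-sample cost satisfies
\begin{equation}\label{eq:cert}
J(\hat\pi_S,x)\le\tilde J_S(x)+\zeta_N+\tfrac12H^2(r_N-r)_+ .
\end{equation}
\item If $r\ge r_N$ and $(r-r_N)\,\hat\sigma(f_{S,x,\hat\pi_S(x)})\ge\zeta_N+Hr^2$, then $J(\hat\pi_S,x)\le\tilde J_S(x)$.
\end{enumerate}
\end{thm}

For $r\ge r_N$, the number $\tilde J_S(x)+\zeta_N$ is thus a confidence bound that can be computed from the data. We have not optimized the constant $3000$. For $r=2r_N$, part (b) removes the additive term as soon as the observed standard deviation at the first stage exceeds a threshold of order $\sqrt{\log N/N}$.

The proof rests on three observations. Assumption \ref{as:width} makes the adversary add $r$ standard deviations at each stage. Assumption \ref{as:stable} makes $\tilde J_S$ depend so weakly on each observation that, at a fixed state and action, it can be treated as nonrandom up to an error of order $\log N/N$. Finally, once the future disturbances are fixed, at most $K^t$ state-action pairs can occur at stage $t$, however large $\X$ is. Stages with $\alpha^t<N^{-1/2}$ contribute only $O(1/N)$. This leaves about $N^{h/2}$ pairs to protect, which explains the term $h\log N$.

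\subsection{Probabilistic convergence rate}

For the three metrics we need the regularity conditions of \cite[Theorem 6]{ramani}.

\begin{assum}\label{as:lip}
The maps $c$ and $F$ are Lipschitz in the state and in the disturbance, with constants $L_c$ and $L_F$ respectively, and $\alpha L_F<1$. There is a nondecreasing function $\psi$ with $\beta\le\psi(d)$.
\end{assum}

One may take $\psi(t)=t$ for the Wasserstein and bounded Lipschitz metrics and $\psi(t)=2t$ for the Prokhorov metric \cite[Section 5]{ramani}. Put $L=L_c/(1-\alpha L_F)$ and $\Delta=H(H+L)$. This is the constant in \eqref{eq:ramani} for costs bounded by one.

Fix an optimal stationary Borel policy $\pi^*$ for the true MDP. Let $\sigma_t$ be the standard deviation of its stage-$t$ cost when it starts from $x$, and define
\[
\Sigma(x)=\sum_{t\ge1}\alpha^{t-1}\sqrt t\,\sigma_t\le\tfrac12H^{3/2},\qquad s_N=\sqrt{\log(2N/\gamma)/N}.
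\]

\begin{thm}\label{thm:rate}
Fix $x\in\X$, $\epsilon\ge0$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$,
\begin{equation}\label{eq:rate}
\tilde J_S(x)-J^*(x)\le2s_N\Sigma(x)+2H^2s_N^2+\frac{2H^3}N+
\begin{cases}
2\sqrt\epsilon\,\Sigma(x)+3H^2\epsilon&\text{for Hellinger, KL and }\chi^2,\\
H^2\epsilon&\text{for TV},\\
\psi(\epsilon)\Delta&\text{under Assumption \ref{as:lip}}.
\end{cases}
\end{equation}
\end{thm}

The first case adapts to the instance. If $\Sigma(x)=0$ and $r=r_N$, then the confidence bound and the cost of $\hat\pi_S$ are both within $O(\log N/N)$ of $J^*(x)$.

\subsection{Sample complexity and value convergence}

\begin{cor}\label{cor:sample}
Choose the radius from Table \ref{tab} with $r=r_N$. Let $B=H^3$ for Hellinger, KL and $\chi^2$, and let $B=H^4$ for TV. Under Assumption \ref{as:lip}, let $B=\Delta^2$ for the bounded Lipschitz and Prokhorov metrics and $B=(1+D)^2\Delta^2$ for the Wasserstein metric. There is an absolute constant $C$ such that, if $\delta\in(0,1]$ and $N/\log N\ge CB\Lambda/\delta^2$, then for each $x$, with probability at least $1-2\gamma$,
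\[
J^*(x)\le J(\hat\pi_S,x)\le\tilde J_S(x)+\zeta_N\le J^*(x)+\delta.
\]
\end{cor}

For the divergences we also obtain the pointwise conclusions of \cite[Theorems 3 and 4]{ramani} with no continuity assumption.

\begin{cor}\label{cor:conv}
For any of the four divergences, any radii $\epsilon_N\to0$ and any $x\in\X$, both $\tilde J_S(x)$ and $J(\hat\pi_S,x)$ converge almost surely to $J^*(x)$.
\end{cor}

\subsection{Compact action sets and uniformity in the initial state}\label{sec:compact}

\begin{thm}\label{thm:compact}
Let Assumptions \ref{as:model}--\ref{as:lip} hold, except that $\A$ is a compact metric space. Suppose that $c$ and $F$ are $L_A$-Lipschitz in the action. Let $\A$ and a set $X_0\subseteq\X$ have $\eta$-nets of sizes $K$ and $K_0$. Compute $r_N$, $\zeta_N$ and $s_N$ with this $K$ and with $\gamma/K_0$ in place of $\gamma$, and replace $\Sigma(x)$ by $H^{3/2}/2$. Then each of \eqref{eq:cert} and \eqref{eq:rate} holds simultaneously for all $x\in X_0$ with probability at least $1-\gamma$, after adding to its right-hand side the term
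\begin{equation}\label{eq:extra}
2\eta\Big(\frac{L(1+HL_A)}{1-\alpha L_F}+HL_A(1+L)\Big).
\end{equation}
\end{thm}

If $\A$ and $X_0$ are bounded subsets of Euclidean spaces, take $\eta=1/N$ and $r=r_N$. Uniformly over $X_0$, the overshoot is then $O(\log^2N/N)$ and the suboptimality is $O(\log N/\sqrt N)$, whatever the dimension of $\W$.

\begin{rem}\label{rem:uniform}
Some restriction on $X_0$ is necessary. Let $\mu$ be uniform on $[0,1]^m$, and let $(u_j)$ be uniformly dense in $\{u:\norm u_{BL}\le1\}$. Consider a model with one action in which state $j$ pays $(1+u_j(z))/2$ and then moves to a cost-free absorbing state. Then $\sup_j\cD_S(j)\ge(\beta(\mu,\hat\mu)-\psi(\epsilon))/2$. Since $\beta(\mu,\hat\mu)\gtrsim N^{-1/m}$, this is at least of order $N^{-1/m}$ whenever $\psi(\epsilon)=o(N^{-1/m})$.
\end{rem}

\section{Empirical MDPs versus data-driven RMDPs: the critical radius}\label{sec:critical}

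The empirical MDP is the case $r=0$. The next theorem describes the whole passage from that case to the width of Theorem \ref{thm:cert}. Its proof is in Appendix \ref{app:critical}. An \emph{instance} is a choice of $(\X,\W,\mu,F,c,x)$ satisfying Assumption \ref{as:model}. For the Wasserstein distance we require the diameter of $\W$ to be at most a fixed $D>0$.

\begin{thm}\label{thm:critical}
Fix $K\ge2$, $\alpha\in(0,1)$ and any of the seven distances, with the radius given by Table \ref{tab}. In (a) and (b), let $r$ depend on $N$ so that $Nr^2/\log N\to\theta\in[0,\infty)$, and put
\[
\kappa(\theta)=\min\Big\{1,\ \frac12+\frac\theta{2h}\Big\}.
\]
\begin{enumerate}[(a)]
\item Uniformly over all instances, $\E[\cD_S(x)_+]\le N^{-\kappa(\theta)+o(1)}$.
\item There are instances, one for each $N$, in which $\cD_S(x)\ge N^{-\kappa(\theta)-o(1)}$ with probability tending to one.
\item For every $N\ge200$ and every $r\in[0,1/6]$, there is an instance in which $\cD_S(x)\ge\alpha^2/(200N)$ with probability at least $1-1/N$.
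\end{enumerate}
The instances in (b) and (c) have finite $\X$ and $\W$ and satisfy Assumption \ref{as:lip} with $L_F=1$.
\end{thm}

The empirical value must therefore be padded by $N^{-1/2+o(1)}$ to become a valid bound in all instances. Robustness reduces the necessary padding polynomially until $\theta$ reaches $h$, after which the exponent no longer improves. For example, if $\alpha\ge1/2$, the critical KL radius is
\[
\epsilon=(1+o(1))\,\frac{\log K}{2\log(1/\alpha)}\cdot\frac{\log N}N.
\]

The floor in part (c) comes from the multistage structure. The robust model reuses the sample at every stage, so it expects disturbances to repeat with probability about $1/N$. It takes credit for an action that profits from such repetitions. Out of sample the policy almost never uses that action, and it collects neither the profit nor the safety margin attached to it.

\section{Distances that satisfy Assumptions \ref{as:width} and \ref{as:stable}}\label{sec:distances}

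\begin{prop}\label{prop:dist}
Each distance in Table \ref{tab} satisfies Assumptions \ref{as:width} and \ref{as:stable} with the listed values.
\end{prop}

We first check the width. Let $\nu=(1+g)\hat\mu$ be as in Assumption \ref{as:width}. Then $d_{\chi^2}(\nu,\hat\mu)=\hat\mu g^2\le r^2$ and $d_{TV}(\nu,\hat\mu)=\hat\mu|g|/2\le r/2$. The KL and Hellinger entries follow from
\[
(1+g)\log(1+g)-g\le\frac{g^2}{2(1-|g|)},\qquad(\sqrt{1+g}-1)^2\le\frac{g^2}{4(1-|g|)}.
\]
The Wasserstein, bounded Lipschitz and Prokhorov metrics are at most $Dd_{TV}$, $2d_{TV}$ and $d_{TV}$, respectively, which gives the other entries. It remains to check stability. Let $I$ be the set of coordinates in which $S$ and $S'$ differ.

\subsection{Hellinger distance, KL divergence and $\chi^2$ distance}

These are the $\phi$-divergences generated by $\phi(\ell)=(\sqrt\ell-1)^2$, $\ell\log\ell-\ell+1$ and $(\ell-1)^2$. The TV distance is generated by $|\ell-1|/2$. Write $\phi'(\infty)=\lim_{\ell\to\infty}\phi(\ell)/\ell$, use the convention $0\cdot\infty=0$, and let
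\[
\mathcal L=\Big\{(\ell_0,\dots,\ell_N)\ge0:\ \ell_0+\frac1N\sum_{i=1}^N\ell_i=1,\quad \ell_0\phi'(\infty)+\frac1N\sum_{i=1}^N\phi(\ell_i)\le\epsilon\Big\}.
\]
This set does not depend on $S$ and is invariant under permutations of $\ell_1,\dots,\ell_N$. For all four divergences,
\begin{equation}\label{eq:weights}
\cE_Sf=\sup_{\ell\in\mathcal L}\Big\{\ell_0\sup f+\frac1N\sum_{i=1}^N\ell_if(w_i)\Big\}.
\end{equation}
Indeed, for $\nu\in\cP_S$, let $\ell_0$ be the mass of its singular part and $\ell_i$ its density at $w_i$, both relative to $\hat\mu$. This proves ``$\le$''. Conversely, for $\ell\in\mathcal L$ and $z\in\W$, the measure $\ell_0\delta_z+N^{-1}\sum_i\ell_i\delta_{w_i}$ lies in $\cP_S$, by the data-processing inequality for the map $0\mapsto z$, $i\mapsto w_i$.

The first three generators satisfy $\phi(\ell)\ge(\sqrt\ell-1)^2$, and hence $\ell\le2+2\phi(\ell)$. Thus $N^{-1}\sum_{i\in I}\ell_i\le2|I|/N+2\epsilon$ on $\mathcal L$, and \eqref{eq:weights} gives Assumption \ref{as:stable} with $\tau=2\epsilon$.

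\subsection{Total variation, Wasserstein and Prokhorov distances}

Let $C(w,z)$ be $1_{\{w\ne z\}}$, $\rho(w,z)$ or $1_{\{\rho(w,z)>\epsilon\}}$, respectively. Then $\nu\in\cP_S$ if and only if some coupling of $\hat\mu$ and $\nu$ gives $C$ a mean of at most $\epsilon$. For the Prokhorov metric this is Strassen's theorem \cite[Section 11.6]{dudley}. Equivalently, $\nu=N^{-1}\sum_i\nu_i$ for probability measures $\nu_i$ with $N^{-1}\sum_i\nu_iC(w_i,\cdot)\le\epsilon$. Replacing $\nu_i$ by $\delta_{w_i'}$ for $i\in I$ produces an element of $\cP_{S'}$ and changes $\nu f$ by at most $|I|\spn(f)/N$. Hence $\tau=0$.

\begin{rem}\label{rem:unbounded}
The stability argument does not use the diameter of $\W$, and the proof of Theorem \ref{thm:cert} uses Assumption \ref{as:width} only at the observed sample. By Kantorovich duality and the Cauchy--Schwarz inequality, the Wasserstein distance from $(1+g)\hat\mu$ to $\hat\mu$ is at most $r(\hat\mu\rho(z_0,\cdot)^2)^{1/2}$ for any $z_0\in\W$. For unbounded $\W$ and a fixed $D$, the conclusions of Theorem \ref{thm:cert} therefore remain valid, outside a set of probability $\gamma$, on the observable event $\{\hat\mu\rho(z_0,\cdot)^2\le D^2/4\}$.
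\end{rem}

\subsection{Bounded Lipschitz metric}

The case $\epsilon=0$ is immediate. For $\epsilon>0$, put $R=\spn(f)/\epsilon$ and
\[
\mathcal G(\nu,u)=\nu(f-u)+\hat\mu_Su+\epsilon\norm u_{BL},\qquad\norm u_{BL}\le R.
\]
Writing $\beta=\beta(\nu,\hat\mu_S)$, we have $\min_u\mathcal G(\nu,u)=\nu f-R(\beta-\epsilon)_+\le\cE_Sf$. When $\beta>\epsilon$, the inequality holds because $(\epsilon/\beta)\nu+(1-\epsilon/\beta)\hat\mu_S\in\cP_S$ and $(1-\epsilon/\beta)\spn(f)\le R(\beta-\epsilon)$.

The admissible functions $u$ form a convex set that is compact and metrizable under pointwise convergence. The function $\mathcal G$ is convex and lower semicontinuous in $u$, and affine in $\nu$. Under these conditions Fan's minimax theorem \cite{fan} allows $\min_u$ and $\sup_\nu$ to be exchanged. So some $u$ satisfies
\[
\sup(f-u)+\hat\mu_Su+\epsilon\norm u_{BL}\le\cE_Sf.
\]
Let $v=\min\{u+\sup(f-u),\,\sup f\}$. Then $f\le v$ and $\spn(v)\le\spn(f)$. Also, $v$ minus its midrange has bounded Lipschitz norm at most $\norm u_{BL}$. Therefore every $\nu\in\cP_{S'}$ satisfies
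\[
\nu f\le\hat\mu_{S'}v+\epsilon\norm u_{BL}\le\cE_Sf+|I|\spn(f)/N.
\]
By symmetry $\tau=0$. This completes the proof of Proposition \ref{prop:dist}.\qed

\section{Conclusions}

An ambiguity set need not contain the true distribution in order to bound the cost of the robust policy. Up to a correction of order $\log N/N$, it suffices that the set contains small reweightings of the sample and depends stably on the data. For all seven distances, the squared width needed is asymptotically $h\log N/N$, regardless of the state and disturbance spaces. Our lower bounds identify this constant and the power of $N$ in the overshoot. They do not settle the logarithm in $\zeta_N$ or its dependence on the horizon $H$. Unbounded costs and the average-cost criterion also remain to be treated.

\appendix

\section{Concentration inequalities}

We use four known facts about the iid sample $S$. Here $\norm\cdot_p$ is the $L^p$ norm of a random variable, $p\ge2$ and $u>0$.

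\begin{enumerate}[label=(F\arabic*)]
\item \cite[Theorem 1]{ams} For a fixed $f:\W\to[0,H]$, with probability at least $1-3e^{-u}$,
\[
|\mu f-\hat\mu f|\le\hat\sigma(f)\sqrt{2u/N}+3Hu/N.
\]
\item \cite[Lemma 2]{bkz} If changing one coordinate changes $g(S)$ by at most $b$, then $\norm{g-\E g}_p\le2b\sqrt{Np}$.
\item \cite[Theorem 4]{bkz} Suppose that $\E[g_i(S)\mid w_i]=0$, that $\E[g_i(S)\mid(w_j)_{j\ne i}]=0$, and that changing a coordinate $j\ne i$ changes $g_i$ by at most $b$. Then $\norm{\sum_{i=1}^Ng_i}_p\le12\sqrt2\,pNb\lceil\log_2N\rceil$.
\item Let $t\le N$ and $n=\lfloor N/t\rfloor$. Let $g:\W^t\to[0,1]$ have mean $m$ and variance at most $\sigma^2$ under $\mu^{\otimes t}$. With probability at least $1-e^{-u}$, the average of $g(w_{i_1},\dots,w_{i_t})$ over distinct indices is at most $m+\sigma\sqrt{2u/n}+u/(3n)$.
\end{enumerate}
Fact (F4) is Bernstein's inequality for U-statistics. It follows from the usual bound on the moment generating function, because the average is a convex combination of means of $n$ iid terms \cite[Section 5]{hoeffding}.

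\section{Proofs for Section \ref{sec:guarantees}}\label{app:guarantees}

\subsection{Proof of Theorem \ref{thm:cert}}

\begin{lem}\label{lem:bonus}
Under Assumption \ref{as:width}, $\cE_Sf\ge\hat\mu f+s\hat\sigma(f)-s^2H$ for all measurable $f:\W\to[0,H]$ and all $s\in[0,r]$.
\end{lem}

\begin{proof}
Write $\sigma=\hat\sigma(f)$. If $s\sigma=0$, use $\hat\mu\in\cP_S$. Otherwise let $g=\xi(f-\hat\mu f)$ with $\xi=s/(\sigma+sH)$. Then $\norm g_\infty\le\xi H<1$ and $(\hat\mu g^2)^{1/2}=\xi\sigma=s(1-\xi H)$, so $(1+g)\hat\mu\in\cP_S$. Under this measure $f$ has mean $\hat\mu f+\xi\sigma^2\ge\hat\mu f+s(\sigma-sH)$.
\end{proof}

The next lemma combines (F1)--(F3) by centering, as in \cite{kz}.

\begin{lem}\label{lem:bern}
Let $f_S(z)\in[0,H]$ be jointly measurable, with $\norm{f_S-f_{S'}}_\infty\le b$ whenever $k(S,S')=1$. For $u\ge2$, with probability at least $1-5e^{-u}$,
\[
\mu f_S-\hat\mu f_S\le\hat\sigma(f_S)\sqrt{2u/N}+3Hu/N+200\,bu\log N.
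\]
\end{lem}

\begin{proof}
Let $\bar f(z)=\E f_S(z)$ and $e_S=f_S-\bar f$. Let $S^i$ be $S$ with $w_i$ replaced by an independent copy, and put
\[
g_i(S)=\E[\mu e_{S^i}-e_{S^i}(w_i)\mid S].
\]
The sample $S^i$ is independent of $w_i$, and $\E e_{S^i}(z)=0$ for every $z$. So both conditional expectations in (F3) vanish. Changing a coordinate $j\ne i$ changes $g_i$ by at most $2b$, and $|\mu e_S-e_S(w_i)-g_i|\le2b$. Since $\lceil\log_2N\rceil\le2\log N$, (F3) gives
\[
\norm{\mu e_S-\hat\mu e_S}_u\le2b+48\sqrt2\,bu\log N\le69\,bu\log N.
\]
Applying (F2) conditionally on $w_i$ gives $\norm{e_S(w_i)}_u\le b+\norm{e_{S^i}(w_i)}_u\le3b\sqrt{Nu}$. By the triangle inequality in $L^{u/2}$, also $\norm{(\hat\mu e_S^2)^{1/2}}_u\le3b\sqrt{Nu}$.

By Markov's inequality, each of these two random variables exceeds $e$ times its bound with probability at most $e^{-u}$. Now apply (F1) to $\bar f$ and use $\hat\sigma(\bar f)\le\hat\sigma(f_S)+(\hat\mu e_S^2)^{1/2}$. The claim follows because $69e+3\sqrt2\,e<200$.
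\end{proof}

\begin{lem}\label{lem:step}
Let Assumption \ref{as:stable} hold. Fix $(y,a)\in\X\times\A$, and let $f=f_{S,y,a}$ be as in \eqref{eq:f}. For $u\ge2$, with probability at least $1-5e^{-u}$,
\begin{equation}\label{eq:step}
\mu f-\hat\mu f\le\hat\sigma(f)\sqrt{2u/N}+403\,\frac{H^2u\log N}N+2H^2\tau.
\end{equation}
\end{lem}

\begin{proof}
We may assume $u\le N$, since otherwise the right-hand side exceeds $H$. By the contraction property and Assumption \ref{as:stable},
\[
\norm{\tilde J_S-\tilde J_{S'}}_\infty\le H\norm{\tilde\Phi_S\tilde J_S-\tilde\Phi_{S'}\tilde J_S}_\infty\le H^2\big(2k(S,S')/N+\tau\big).
\]
To remove the defect, pass to the Lipschitz envelope
\[
V_S(x)=\sup_{S'\in\W^N}\big\{\tilde J_{S'}(x)-2H^2k(S,S')/N\big\}.
\]
It is upper semianalytic in $(S,x)$, takes values in $[0,H]$, and satisfies $0\le V_S-\tilde J_S\le H^2\tau$. Changing one observation changes it by at most $2H^2/N$. Hence Lemma \ref{lem:bern} applies with $b=2H^2/N$ to $f'=c(y,a,\cdot)+\alpha V_S(F(y,a,\cdot))$. Since $0\le f'-f\le H^2\tau$, we have
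\[
\mu f-\hat\mu f\le\mu f'-\hat\mu f'+H^2\tau,\qquad\hat\sigma(f')\le\hat\sigma(f)+H^2\tau/2.
\]
Together with $\sqrt{2u/N}\le2$, these inequalities give \eqref{eq:step}.
\end{proof}

We now pass from one state-action pair to a trajectory. Let $U(S,y,a)$ be the least $u\ge2$ for which \eqref{eq:step} holds. The right-hand side of \eqref{eq:step} is continuous and increases to infinity in $u$. So $U$ is finite and measurable, and $\PP[U>u]\le e^{2-u}$ for all $u$.

Fix the initial state $x$, and let $z=(z_1,z_2,\dots)$ be the future disturbances, which are independent of $S$. For an action sequence $\mathbf a\in\A^t$, let $x_t(\mathbf a,z)$ be the resulting state at stage $t$. It does not depend on $S$. Define
\[
U_t=\max_{\mathbf a\in\A^t}U\big(S,x_t(\mathbf a,z),a_t\big).
\]
A union bound, taken conditionally on $z$, shows that
\begin{equation}\label{eq:tail}
\PP[U_t>u]\le K^te^{2-u}\qquad\text{for all }u.
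\end{equation}
Finally, let $T$ be independent of $(S,z)$ with $\PP[T=t]=(1-\alpha)\alpha^{t-1}$ for $t\ge1$, and put $Y=U_T$.

\begin{lem}\label{lem:master}
Under Assumptions \ref{as:width} and \ref{as:stable}, for every sample $S$ and every $\lambda\ge0$,
\[
\cD_S(x)\le\frac{H^2}2\big(\sqrt{2\lambda/N}-r\big)_++\frac{H^2}{\sqrt{2N}}\,\E\big[\sqrt{(Y-\lambda)_+}\,\big|\,S\big]+405\,\frac{H^3\log N}N\,\E[Y\mid S]+2H^3\tau.
\]
\end{lem}

\begin{proof}
Let $(x_t,a_t)$ be the trajectory of $\hat\pi_S$ driven by $z$, and let $f_t=f_{S,x_t,a_t}$. Then $\tilde J_S(x_t)=\cE_Sf_t$. Given $S$ and $z_1,\dots,z_{t-1}$, the mean of $c(x_t,a_t,z_t)+\alpha\tilde J_S(x_{t+1})$ is $\mu f_t$. Telescoping gives
\begin{equation}\label{eq:telescope}
\cD_S(x)=\sum_{t\ge1}\alpha^{t-1}\E[\mu f_t-\cE_Sf_t\mid S].
\end{equation}
However the actions depend on $S$ and $z$, they form one of the sequences in the definition of $U_t$. So \eqref{eq:step} holds for $f_t$ with $u=U_t$. Combine it with Lemma \ref{lem:bonus} for $s=\min\{r,\sqrt{2U_t/N}\}$. Since $\hat\sigma(f_t)\le H/2$ and $s^2H\le2HU_t/N$, we obtain
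\begin{equation}\label{eq:defect}
\mu f_t-\cE_Sf_t\le\frac H2\big(\sqrt{2U_t/N}-r\big)_++405\,\frac{H^2U_t\log N}N+2H^2\tau.
\end{equation}
Now use $\sqrt{U_t}\le\sqrt\lambda+\sqrt{(U_t-\lambda)_+}$, and sum with the weights $\alpha^{t-1}=H\,\PP[T=t]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
We apply Lemma \ref{lem:master} with $\lambda=Nr_N^2/2=\frac h2\log N+\log(K/\gamma)$. Let
\[
X=(Y-T\log K-2)_+,\qquad t_0=\Big\lceil\frac{\log N}{2\log(1/\alpha)}\Big\rceil.
\]
By \eqref{eq:tail}, $\PP[X>u\mid T]\le e^{-u}$ for $u\ge0$, and hence $\E[e^{X/2}\mid T]\le2$. We prove three bounds, each of which fails with probability at most $\gamma/3$.

\emph{The linear term.} By the Jensen and Markov inequalities, $\E[X\mid S]\le2\log(6/\gamma)$ except with probability $\gamma/3$. Also $\E T=H\le1+1/\log(1/\alpha)$, so $\E T\log K\le\log K+h$. Therefore
\[
\E[Y\mid S]\le h+\log K+2+2\log(6/\gamma)\le7\Lambda.
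\]

\emph{Late stages.} We have $t_0\log K\le\lambda$. On $\{T>t_0\}$ it follows that $(Y-\lambda)_+\le(T-t_0)\log K+2+X$. Given $T>t_0$, the variable $T-t_0$ has the law of $T$. The preceding argument thus gives $\E[(Y-\lambda)_+\mid S,\,T>t_0]\le7\Lambda$ except with probability $\gamma/3$. Since $\PP[T>t_0]=\alpha^{t_0}\le N^{-1/2}$,
\[
\E\big[\sqrt{(Y-\lambda)_+}\,1_{\{T>t_0\}}\,\big|\,S\big]\le\sqrt{7\Lambda/N}.
\]

\emph{Early stages.} By \eqref{eq:tail},
\[
\E\sqrt{(U_t-\lambda)_+}=\int_0^\infty\PP[U_t>\lambda+v^2]\,dv\le K^te^{2-\lambda}=e^2\gamma K^{t-1}N^{-h/2}.
\]
For $t\le t_0$ we have $\alpha^{-(t-1)}\le\sqrt N$. Since $K\le\alpha^{-h}$ and $h\ge1$, this implies $(\alpha K)^{t-1}\le N^{(h-1)/2}$. Moreover $(1-\alpha)t_0\le\frac32\log N$. Hence
\[
\E\big[\sqrt{(Y-\lambda)_+}\,1_{\{T\le t_0\}}\big]\le\tfrac32e^2\gamma\log N/\sqrt N.
\]
By Markov's inequality, the conditional expectation given $S$ is at most $34\log N/\sqrt N$ except with probability $\gamma/3$.

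When all three bounds hold, the two middle terms in Lemma \ref{lem:master} total at most $(27+2835)H^3\Lambda\log N/N$. This proves (a).

For (b), work on the same event, but apply Lemma \ref{lem:bonus} with $s=r$ at stage $1$. This gives
\[
\mu f_1-\cE_Sf_1\le\frac H2\big(\sqrt{2U_1/N}-r_N\big)_++403\,\frac{H^2U_1\log N}N+2H^2\tau+Hr^2-(r-r_N)\hat\sigma(f_1).
\]
The first three terms are bounded as before, and the other stages are unchanged. Hence $\cD_S(x)\le\zeta_N+Hr^2-(r-r_N)\hat\sigma(f_1)$, which proves (b).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:rate} and the corollaries}

For Borel $g:\W^t\to[0,1]$, let $\cE_S^{(t)}g$ be the result of applying $\cE_S$ in the variable $z_t$, then in $z_{t-1}$, and so on down to $z_1$.

\begin{lem}\label{lem:nested}
Let $g$ have mean $\hat m$ and variance $\hat v$ under $\hat\mu^{\otimes t}$. For TV balls, $\cE_S^{(t)}g\le\hat m+t\epsilon$. For Hellinger, KL and $\chi^2$ balls, $\cE_S^{(t)}g\le\hat m+t\epsilon+2\sqrt{t\epsilon\hat v}$.
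\end{lem}

\begin{proof}
For TV, iterate the bound $\cE_Sf\le\hat\mu f+\epsilon$, valid for $0\le f\le1$. The other three balls lie in the Hellinger ball of radius $\epsilon$, and we may assume $t\epsilon<1$. For $\nu$ in that ball, $0\le f\le1$ and $y>1$, the Cauchy--Schwarz inequality gives
\[
1-\epsilon\le\Big(\int\sqrt{d\nu\,d\hat\mu}\Big)^2\le(y-\nu f)\,\hat\mu\Big[\frac1{y-f}\Big].
\]
Take the supremum over $\nu$ and iterate $t$ times. With $y=\hat m+\xi$ and $\xi>1$, this yields
\[
\frac{1-t\epsilon}{y-\cE_S^{(t)}g}\le\hat\mu^{\otimes t}\Big[\frac1{y-g}\Big]\le\frac1\xi\Big(1+\frac{\hat v}{\xi(\xi-1)}\Big).
\]
The second inequality uses $\frac1{\xi-q}=\frac1\xi+\frac q{\xi^2}+\frac{q^2}{\xi^2(\xi-q)}$ with $q=g-\hat m\le1$. Rearranging and using $1/(1+a)\ge1-a$ gives $\cE_S^{(t)}g\le\hat m+t\epsilon\xi+\hat v/(\xi-1)$. Take the infimum over $\xi>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
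Let $g_t(z_1,\dots,z_t)$ be the stage-$t$ cost of $\pi^*$ from $x$. Let $m_t$ be its mean under $\mu^{\otimes t}$, and let $\hat m_t$ and $\hat v_t$ be its mean and variance under $\hat\mu^{\otimes t}$.

Among $t$ indices drawn uniformly from $\{1,\dots,N\}$, a repetition occurs with probability at most $t^2/(2N)$. So the mean of a $[0,1]$-valued function under $\hat\mu^{\otimes t}$ is within $t^2/(2N)$ of its average over distinct indices. For each $t\le N$, apply (F4) with $u=\log(2N/\gamma)$ to $g_t$ and to $(g_t-m_t)^2$. Both have variance at most $\sigma_t^2$, and $\lfloor N/t\rfloor\ge N/(2t)$. With probability at least $1-\gamma$, for all $t\le N$,
\begin{equation}\label{eq:vstat}
\hat m_t\le m_t+2\sqrt t\,\sigma_ts_N+ts_N^2+\frac{t^2}{2N},\qquad \hat v_t\le(\sigma_t+\sqrt t\,s_N)^2+\frac{t^2}{2N}.
\end{equation}
For $t>N$ these inequalities are trivial. Since $\sum_t\alpha^{t-1}t=H^2$ and $\sum_t\alpha^{t-1}t^2\le2H^3$,
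\begin{equation}\label{eq:emp}
\sum_{t\ge1}\alpha^{t-1}\hat m_t\le J^*(x)+2s_N\Sigma(x)+H^2s_N^2+H^3/N.
\end{equation}

Choose the action of $\pi^*$ at each step of robust value iteration and use the sublinearity of $\cE_S$. This gives $\tilde J_S(x)\le\sum_t\alpha^{t-1}\cE_S^{(t)}g_t$. The TV case now follows from Lemma \ref{lem:nested} and \eqref{eq:emp}. For the other divergences, \eqref{eq:vstat} gives in addition
\[
2\sqrt{t\epsilon\hat v_t}\le2\sqrt{t\epsilon}\,\sigma_t+2t\epsilon+ts_N^2+\frac{t^2}{2N},
\]
and summation proves the first case of \eqref{eq:rate}.

Finally, let Assumption \ref{as:lip} hold. Since $L=L_c+\alpha LL_F$, the true, empirical and robust Bellman operators all preserve $L$-Lipschitz functions. So $J^*$, $\tilde J_S$ and the empirical optimal value $\hat J$ are $L$-Lipschitz. It follows that $c(y,a,\cdot)+\alpha\hat J(F(y,a,\cdot))$ has bounded Lipschitz norm at most $H+L$. Thus $\tilde\Phi_S\hat J\le\hat J+\psi(\epsilon)(H+L)$, and iteration gives $\tilde J_S\le\hat J+\psi(\epsilon)\Delta$. Since $\hat J(x)\le\sum_t\alpha^{t-1}\hat m_t$, the last case follows from \eqref{eq:emp}.
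\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Both $r_N^2$ and $s_N^2$ are at most $2\Lambda\log N/N$. Also $\tau\le2r_N^2$ and $B\ge H^3$. With $\omega=B\Lambda\log N/N$, both $\zeta_N$ and the right-hand side of \eqref{eq:rate} are therefore at most an absolute constant times $\omega+\sqrt\omega$. Combine Theorems \ref{thm:cert} and \ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
Apply Theorems \ref{thm:cert} and \ref{thm:rate} with $r=0$, $\tau=2\epsilon_N$ and $\gamma=N^{-2}$. By the Borel--Cantelli lemma, almost surely $J^*(x)\le J(\hat\pi_S,x)\le\tilde J_S(x)+o(1)\le J^*(x)+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compact}}

As above, $J^*$, $\tilde J_S$ and the value iterates are $L$-Lipschitz. Consequently
\begin{equation}\label{eq:flip}
\norm{f_{S,y,a}-f_{S,y',a'}}_\infty\le L\rho(y,y')+L_A(1+L)\rho(a,a').
\end{equation}
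The minima over $\A$ are attained and equal infima over a countable dense set. So the construction of Section \ref{sec:model} and Lemmas \ref{lem:bonus}--\ref{lem:step} remain valid.

Let $x\in X_0$, and let $(x_t,a_t)$ be the trajectory of $\hat\pi_S$. Choose net points $\bar x_1$ and $\bar a_t$ within $\eta$ of $x$ and $a_t$, and put $\bar x_{t+1}=F(\bar x_t,\bar a_t,z_t)$. The distances $\rho_t=\rho(x_t,\bar x_t)$ satisfy $\rho_1\le\eta$ and $\rho_{t+1}\le L_F\rho_t+L_A\eta$. Hence
\[
\sum_{t\ge1}\alpha^{t-1}\rho_t\le\frac{\eta(1+HL_A)}{1-\alpha L_F}.
\]
The map $f\mapsto\mu f-\cE_Sf$ is $2$-Lipschitz. By \eqref{eq:flip}, replacing $f_t$ with $f_{S,\bar x_t,\bar a_t}$ in \eqref{eq:telescope} changes the sum by at most \eqref{eq:extra}.

Define $U_t$ using the initial state $\bar x_1$ and action sequences from the net. The derivation of \eqref{eq:defect} did not use the optimality of the action, so \eqref{eq:defect} holds for $f_{S,\bar x_t,\bar a_t}$. The rest of the proof of Theorem \ref{thm:cert}(a) involves only the variables $U_t$. A union bound over the $K_0$ choices of $\bar x_1$ proves the claim for \eqref{eq:cert}.

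The proof of Theorem \ref{thm:rate} used the finiteness of $\A$ only for the existence of $\pi^*$, which here follows from \cite[Theorem 2]{ramani}. Apply it at the $K_0$ net points, and use that $\tilde J_S-J^*$ is $2L$-Lipschitz.\qed

\section{Proofs for Section \ref{sec:critical}}\label{app:critical}

\begin{proof}[Proof of Theorem \ref{thm:critical}(a)]
Fix $p\in(0,1/h)$. Then $p<1$ and $\alpha K^p<1$, so \eqref{eq:tail} gives
\[
\E e^{pY}\le\frac{e^{2p}\,\E K^{pT}}{1-p}<\infty,\qquad \E Y\le H\log K+3.
\]
These bounds do not depend on $N$ or on the instance. Apply Lemma \ref{lem:master} with $\lambda=Nr^2/2$, and use $\sqrt{y_+}\le e^{py}/\sqrt p$ and $\tau\le2r^2$. For a constant $C$ that depends only on $p$, $K$ and $\alpha$,
\[
\E[\cD_S(x)_+]\le C\big(N^{-1/2}e^{-pNr^2/2}+\log N/N+r^2\big).
\]
The right-hand side is $N^{-\min\{1,(1+p\theta)/2\}+o(1)}$. Let $p$ increase to $1/h$.
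\end{proof}

For the lower bounds, give the finite sets $\X$ and $\W$ the discrete metric. Multiply it by $D$ in the Wasserstein case and by $N$ in the bounded Lipschitz case. Then $L_F=1$ is a valid Lipschitz constant. The Wasserstein, bounded Lipschitz and Prokhorov metrics become $Dd_{TV}$, $\frac{2N}{N+2}d_{TV}$ and $d_{TV}$, so their balls are TV balls. We also have the standard inequalities
\[
d_{TV}\le\sqrt{d_{\rm Hellinger}},\qquad d_{TV}\le\sqrt{d_{KL}/2},\qquad d_{TV}\le\tfrac12\sqrt{d_{\chi^2}}.
\]
In all seven cases, therefore, $\cE_S$ has the form \eqref{eq:weights}, and
\begin{equation}\label{eq:tv}
d_{TV}(\nu,\hat\mu)\le\delta_N:=r\Big(\frac12+\frac1N\Big)\qquad\text{for all }\nu\in\cP_S.
\end{equation}
In each instance below, costs that are not mentioned are zero, and the process is absorbed after its one paying stage.

\begin{proof}[Proof of Theorem \ref{thm:critical}(b)]
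For $\theta\ge h$ the claim follows from part (c), so let $\theta<h$. Call a fair bit \emph{low} if its mean over $N$ observations is at most $\frac12-\delta_N-N^{-1/2}$. By \eqref{eq:tv}, the worst-case expectation of a low bit is at most $\frac12-N^{-1/2}$.

The threshold lies $y_N=2\sqrt N\delta_N+2$ standard deviations below the mean, and $y_N^2=(\theta+o(1))\log N$. Binomial and normal tails are asymptotically equivalent for $0\le y_N=o(N^{1/6})$ \cite[Section XVI.7]{feller}. Hence a bit is low with probability $p_N=N^{-\theta/2+o(1)}$.

\emph{Case $\alpha K\ge1$.} Here $\alpha=K^{-1/h}$. Let $n$ be the least integer with $K^n\ge\log N/p_N$. A disturbance is a family of independent fair bits indexed by $\A^n$. The state records the actions taken so far. The cost at stage $n$ is the bit of $z_n$ indexed by $(a_1,\dots,a_n)$. Every policy has true cost $\alpha^{n-1}/2$. Some bit is low with probability at least $1-(1-p_N)^{K^n}\ge1-1/N$, and then
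\[
\cD_S(x)\ge\alpha^{n-1}N^{-1/2}\ge(p_N/\log N)^{1/h}N^{-1/2}=N^{-\kappa(\theta)+o(1)}.
\]

\emph{Case $\alpha K<1$.} Here $h=1$ and $\theta<1$. Let $\mu$ be uniform on $\{1,\dots,N\}\times\{0,1\}^N$. At stage $1$ the state records the first component $j$ of $z_1$. At stage $2$, one action costs the $j$th bit of $z_2$, and the others cost $1/2$. Every policy has true cost $\alpha/2$. The robust value of state $j$ is at most $1/2$, and it is at most $\frac12-N^{-1/2}$ if bit $j$ is low.

Since $Np_N\to\infty$, with probability tending to one at least $Np_N/2$ bits are low. The first components of the observations are independent of the bits. So with probability tending to one, at least $Np_N/4$ observations point to a low bit. By \eqref{eq:tv} and $\delta_N=o(p_N)$,
\[
\cD_S(x)\ge\alpha N^{-1/2}(p_N/4-\delta_N)=N^{-\kappa(\theta)+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(c)]
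Here $\delta_N\le1/10$. Let $\W=\{0,1,\dots,N^3\}$, and let $\mu$ be uniform on $\W\setminus\{0\}$. The state records $z_1$ at stage $1$. At stage $2$ the decision-maker chooses a \emph{safe} or a \emph{risky} action, and the state also records this choice and $z_2$. Any further actions copy the risky one. At stage $3$ the safe choice costs a constant $q$, specified below. The risky choice costs $1_{A(z_1,z_2)}(z_3)$, where
\[
A(z_1,z_2)=\{0\}\cup\big(\{1,\dots,z_2\}\setminus\{z_1\}\big).
\]
With probability at least $1-1/N$ the observations are distinct. We work on this event and order them as $w_{(1)}<\dots<w_{(N)}$.

\emph{Worst-case probabilities.} If a nonempty set $A$ contains exactly $k$ observations, then by \eqref{eq:weights}
\[
\cE_S1_A=G(k):=\sup_{\ell\in\mathcal L}\Big\{\ell_0+\frac1N\sum_{i=1}^k\ell_i\Big\}.
\]
The function $G$ is nondecreasing and does not depend on the sample. By \eqref{eq:tv}, $k/N\le G(k)\le k/N+1/10$. Let $1\le k\le N/2$ and $\ell\in\mathcal L$. The bound on $G(k-1)$ gives $\sum_{i=k}^N\ell_i\ge N-k+1-N/10$, so one of $\ell_k,\dots,\ell_N$ is at least $0.8$. Moving that weight to position $k$ shows that
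\begin{equation}\label{eq:slope}
G(k)\ge G(k-1)+0.8/N\qquad(1\le k\le N/2).
\end{equation}

\emph{The value of the risky action.} Put $v_{z_1}(z_2)=\cE_S1_{A(z_1,z_2)}$. At stage $2$, the risky action has robust value $\alpha\cE_Sv_{z_1}$ and the safe action has value $\alpha q$.

If $z_1$ is not an observation, then $v_{z_1}(z)=v(z):=G(\#\{i:w_i\le z\})$. This function takes the values $G(1),\dots,G(N)$ on the sample and has supremum $G(N)=1$. By \eqref{eq:weights}, the number $q_0=\cE_Sv\in[1/2,1]$ does not depend on the sample. We may therefore define the instance with
\[
q=q_0-0.02/N.
\]

Now let $z_1=w_{(j)}$ with $j\le N/4$. Then $v_{z_1}\le v$ everywhere. By \eqref{eq:slope}, $v_{z_1}\le v-0.8/N$ at the points $w_{(k)}$ with $j\le k\le N/2$. There are at least $N/4$ such points, so every $\nu\in\cP_S$ gives them mass at least $0.15$. Hence
\[
\cE_Sv_{z_1}\le q_0-0.12/N=q-0.1/N.
\]

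\emph{Comparison.} The robust value at stage $2$ is at most $\alpha q$ for every $z_1$. It is at most $\alpha(q-0.1/N)$ on the $\lfloor N/4\rfloor$ smallest observations, which have mass at least $0.1$ under every $\nu\in\cP_S$. Therefore
\[
\tilde J_S(x)\le\alpha^2(q-0.01/N).
\]
Under $\mu$, however, $z_1$ is not an observation with probability $1-N^{-2}$. In that case the robust policy chooses the safe action, because $q<q_0$. Thus $J(\hat\pi_S,x)\ge\alpha^2(q-N^{-2})$. For $N\ge200$ we conclude that
\[
\cD_S(x)\ge\alpha^2\Big(\frac1{100N}-\frac1{N^2}\Big)\ge\frac{\alpha^2}{200N}.\qedhere
\]
\end{proof}

\end{document}
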